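# Universal designs for regression in translation invariant Hilbert classes

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We ask whether a regression experiment can be designed well without any knowledge of the smoothness of the regression function. The function is observed in Gaussian noise on $[-1,1]$ and lies in the unit ball of a Hilbert space with an arbitrary continuous stationary reproducing kernel. A design, viewed as a probability measure, is judged by the largest point-wise minimax risk on the interval.

First, we prove that the arcsine (Chebyshev) design is optimal up to an absolute constant, for all such classes and all noise levels at once. Consequently $n$ independent arcsine points match, up to an absolute constant, the best sequential design built for the class. This holds for every $n$ if the class is bounded by the standard deviation of the noise, and for all large $n$ otherwise. The Chebyshev knots do the same under a tail condition on the spectrum.

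Next, we show that a design measure is universal in this sense if and only if it dominates a positive multiple of the arcsine law.

Finally, no universal design measure exists on a convex body of dimension two or more, although one exists for product kernels on a cube. None exists on the interval if all convex translation invariant classes are admitted.

**Keywords:** Optimal design, minimax estimation, stationary kernels, arcsine law, exponential sums.
**AMS Subject Classification:** Primary 62K05, 62G08; secondary 62C20, 41A17.

## 1 Introduction

This paper is about the choice of the points $x_k\in[-1,1]$ in the regression model

$$y_k=f(x_k)+\xi_k,\qquad k=1,\dots,n,\tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors, when $f(x)$ has to be estimated at every point of the interval.

Artiles Martínez and Levit [2002] found that this choice affects the rate of convergence. For functions analytic in an ellipse with foci $\pm1$, equidistant knots inflate the error at the end-points by a factor of order $\sqrt{\log n}$. The Chebyshev knots

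$$x_k=\cos\frac{(2k-1)\pi}{2n},\qquad k=1,\dots,n,\tag{2}$$

remove this factor, whatever the size of the ellipse. The last property is what allows those authors to fix the design first and adapt to the unknown smoothness afterwards. An estimator can be tuned after the experiment, but a non-sequential design cannot.

Their argument uses the Chebyshev polynomials, which are tied to the ellipses. For Sobolev functions, functions analytic in a strip, or signals with many separate spectral bands, the natural bases are different. One may expect that each class needs a design of its own. We shall see that this is not so.

We consider the unit ball $\mathcal H(m)$ of the Hilbert space with reproducing kernel

$$r(x-u)=\int e^{i\lambda(x-u)}\,m(d\lambda),$$

where $m$ is *any* finite symmetric measure. As usual in design theory, a design is a probability measure $\mu$. Put $\varepsilon=\sigma/\sqrt n$. The accuracy attainable at $x$ is described by

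$$v_\mu(x)=\sup\Big\{f(x)^2:\ \|f\|_m^2+\varepsilon^{-2}\int f^2d\mu\le1\Big\},\tag{3}$$

where $\|\cdot\|_m$ is the Hilbert norm. This is also the posterior variance of $f(x)$ under the stationary Gaussian prior with covariance $r$. Let

$$\omega(dx)=\frac{dx}{\pi\sqrt{1-x^2}}$$

be the limiting distribution of the knots (2). Our main result, Theorem 1, is that

$$\max_{|x|\le 1}v_\omega(x)\le C\,\inf_\mu\max_{|x|\le 1}v_\mu(x),\tag{4}$$

with a constant which depends neither on $m$ nor on $\varepsilon$. We call a design with this property *universal*.

Theorem 2 carries (4) over to the model (1), where the competing designs may be sequential. It applies to independent arcsine points for all $n$ if $r(0)\le\sigma^2$, and for all large $n$ otherwise. It applies to the knots (2) under a tail condition on $m$.

Theorem 3 determines the worst-case inefficiency of every design measure up to an absolute factor. It shows that $\mu$ is universal exactly when $\mu\ge c\,\omega$ for some $c>0$.

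Both the dimension and the Hilbert structure matter. There is no universal design on a square, a disc, or any other convex body in $\mathbb R^d$, $d\ge2$ (Theorem 4). Only after restricting the kernels, for instance to products on a cube, does one reappear (Theorem 5). On the interval, no design serves all convex translation invariant classes (Theorem 6).

We do not determine the best constant in (4). Our estimators use $m$; it is the design that does not.

For periodic classes there is no boundary, and the optimality of equidistant designs was studied by Ibragimov and Has'minskii [1982]. For polynomial regression of large degree the role of $\omega$ is classical (cf. Kiefer and Studden [1976]). Dette and Pepelyshev [2010] recommended arcsine-type designs for kriging, with numerical support.

The closest results for arbitrary spectra concern sums $f$ of $s$ exponentials with real frequencies. These satisfy

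$$|f(x)|^2\le C\min\Big(s^2,\frac{s}{1-|x|}\Big)\int_{-1}^1|f(u)|^2du;\tag{5}$$

see Borwein and Erdélyi [2006], Kós [2008] and Erdélyi [2017]. Building on Chen and Price [2019], Avron et al. [2019] used bounds of this type to obtain one sampling density for all spectral measures. Their criterion is the integrated squared error. Their density depends on a bound for the effective dimension, and it loses a logarithmic factor. Zhang [2026] proved that outside the interval such sums grow at a rate of Chebyshev type.

For the uniform norm, (5) gives the factor $s^2$. A special case of (4) is the inequality $\max|f|^2\le Cs\int|f|^2d\omega$ (Corollary 1). To our knowledge (4) is new even in this case.

The proof constructs a filter which reproduces the class from observations lying almost entirely on one side of $x$. We group the frequencies into clusters of lengths $\ell_j$, whose sum is bounded by a multiple of the effective dimension. A cluster of length $\ell$ behaves like the polynomials of degree $\ell$. After a suitable damping it contributes only $O(\ell)$ to the variance under $\omega$, and we show that these contributions add.

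Section 2 introduces the classes and constructs the filters. Section 3 contains the results on the interval. Section 4 treats several variables and classes without Hilbert structure. The letter $C$ denotes absolute constants which may change from line to line.

## 2 The building blocks

The first two subsections apply in any dimension $d$. The design region is a compact set $\Omega\subset\mathbb R^d$.

### 2.1 The class $\mathcal H(m)$

Let $m\ne0$ be a finite symmetric Borel measure on $\mathbb R^d$, and put $M^2=m(\mathbb R^d)$.

**Definition 1** *The space $H(m)$ consists of the real functions*
$$f(x)=\int e^{i\lambda\cdot x}g(\lambda)\,m(d\lambda),\qquad g\in L^2(m),\quad g(-\lambda)=\overline{g(\lambda)},$$
*with the norm $\|f\|_m=\|g\|_{L^2(m)}$. The class $\mathcal H(m)$ is its unit ball.*

With $r_x=r(\cdot-x)$ we have $f(x)=\langle f,r_x\rangle$. Hence $|f|\le M$ on $\mathcal H(m)$.

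By Bochner's theorem, these are all the Hilbert spaces of continuous real functions in which evaluations are bounded and translations are isometries. For $d=1$, the density $(1+\lambda^2)^{-\beta}$ with $\beta>1/2$ gives a Sobolev class, and $e^{-2\gamma|\lambda|}$ gives functions analytic in a strip. The densities $e^{-2|\gamma\lambda|^\alpha}$ give classes of the kind studied by Lepski and Levit [1998]. The measure $m$ may also have gaps, atoms or a singular part.

### 2.2 The variance function

For a finite measure $\mu$ with compact support, consider the trace class operator

$$S_\mu=\varepsilon^{-2}\int r_x\otimes r_x\,\mu(dx)$$

on $H(m)$. The function (3) equals $v_\mu(x)=\langle(1+S_\mu)^{-1}r_x,r_x\rangle$. It is continuous and positive, and the supremum in (3) is attained. Up to normalization it is the reciprocal of a regularized Christoffel function (cf. Pauwels, Bach and Vert [2018]). The *effective dimension* is

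$$N(\mu)=\operatorname{tr}S_\mu(1+S_\mu)^{-1}=\varepsilon^{-2}\int v_\mu\,d\mu.$$

It increases with $\mu$, and $N(t\mu)\le tN(\mu)$ for $t\ge1$.

A *design* is a probability measure on $\Omega$. We write

$$V(\mu)=\max_{x\in\Omega}v_\mu(x),\qquad V_*=\inf_\mu V(\mu),$$

where the infimum is over all designs.

**Definition 2** *The inefficiency of a design $\mu$ is*
$$K(\mu)=\sup_{m,\,\varepsilon}\frac{V(\mu)}{V_*}.$$
*The design is universal if $K(\mu)<\infty$.*

**Lemma 1**

(a) *For every complex $\psi\in L^2(\mu)$,*
$$v_\mu(x)\le\int\Big|e^{i\lambda\cdot x}-\int e^{i\lambda\cdot u}\psi(u)\,\mu(du)\Big|^2m(d\lambda)+\varepsilon^2\int|\psi|^2d\mu.\tag{6}$$
*The first term on the right bounds $|f(x)-\int f\psi\,d\mu|^2$ for $f\in\mathcal H(m)$. Equality holds in (6) for $\psi_x=\varepsilon^{-2}(1+S_\mu)^{-1}r_x$.*

(b) *Every design satisfies $\varepsilon^2N(\mu)\le2V_*$.*

(c) *Let $K(\mu)<\infty$, and let $\Lambda=-\Lambda\subset\mathbb R^d$ have at most $s$ points. Then every sum $f=\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda\cdot x}$ satisfies*
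$$\max_\Omega|f|^2\le K(\mu)\,s\int|f|^2d\mu.\tag{7}$$

**Proof.** (a) The bound for $f(x)-\int f\psi\,d\mu$ is the Cauchy-Schwarz inequality in $L^2(m)$. Adding $\int f\psi\,d\mu$ and using the same inequality again gives (6).

Put $p=(1+S_\mu)^{-1}r_x$. Then $r_x-\int r_u\psi_x(u)\,\mu(du)=r_x-S_\mu p=p$. So for $\psi=\psi_x$ the right side of (6) equals $\|p\|_m^2+\langle S_\mu p,p\rangle=v_\mu(x)$.

(b) For any design $\mu'$ we have $v_{\mu+\mu'}\le v_{\mu'}$. Therefore
$$\varepsilon^2N(\mu)\le\varepsilon^2N(\mu+\mu')=\int v_{\mu+\mu'}\,d(\mu+\mu')\le2V(\mu').$$

(c) Let $m$ be the counting measure on $\Lambda$. Then $H(m)$ is the space of real sums with these frequencies, and its dimension is at most $s$. By the theorem of Kiefer and Wolfowitz [1960], some design $\mu'$ satisfies $\max_\Omega f^2\le s\int f^2d\mu'$ on this space. Thus $V_*\le\varepsilon^2s$, and
$$f(x)^2\le K(\mu)\,s\Big(\varepsilon^2\|f\|_m^2+\int f^2d\mu\Big).$$
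Let $\varepsilon\to0$. For complex $f$, add the inequalities for the real and imaginary parts. □

### 2.3 A weight on the frequency axis

For the rest of this section $d=1$. We write $\hat b(\lambda)=\int b(u)e^{i\lambda u}du$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$.

We say that a function $B$ is *carried by* an interval containing $0$ if $B=1-\hat b$ almost everywhere, where $b\in L^2$ vanishes outside that interval. Thus $B$ is carried by $[0,\infty)$ exactly when $1-B$ belongs to the Hardy space $H^2$ of the upper half-plane. If two functions are carried by bounded intervals, their product is carried by the sum of these intervals.

For a bounded integrable function $U\ge0$ put

$$\mathcal CU(z)=\frac i\pi\int\frac{U(t)}{z-t}\,dt,\qquad\operatorname{Im}z>0.$$

The real part of $\mathcal CU$ is the Poisson integral of $U$. Moreover $\mathcal CU\in H^2$, and its boundary values satisfy $\|\mathcal CU\|_2^2=2\|U\|_2^2$ (cf. Garnett [1981], Ch. II and III). Since $\operatorname{Re}\mathcal CU\ge0$,

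$$|e^{-\mathcal CU}|\le1,\qquad|1-e^{-\mathcal CU}|\le|\mathcal CU|.\tag{8}$$

Let $\mu_0$ be Lebesgue measure on $[0,1]$, and write $N=N(\mu_0)$. In the complex space $L^2[0,1]$ consider the functions $e_\lambda(t)=e^{i\lambda t}$ and the operator

$$T=\varepsilon^{-2}\int e_\lambda\otimes e_\lambda\,m(d\lambda).$$

Its kernel is $\varepsilon^{-2}r(t-u)$, so it has the same non-zero eigenvalues as $S_{\mu_0}$. Define

$$W(\lambda)=\langle(1+T)^{-1}e_\lambda,e_\lambda\rangle,\qquad U=-\tfrac12\log W.$$

For finite-dimensional spaces of sequences, the analogue of $1-W$ is the two-sided reproducing filter of Ostrovskii [2024]. Part (d) below is the classical Fejér-Riesz factorization.

**Lemma 2**

(a) *On the real line, $(1+\|T\|)^{-1}\le W\le1$. The function $W$ is entire, and $|W(z)|\le e^{|\operatorname{Im}z|}$.*

(b) $\displaystyle\int(1-W)\,d\lambda=2\pi N$ *and* $\displaystyle\int W\,dm=\varepsilon^2N$.

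(c) *There are finitely many disjoint intervals $I_j$, possibly none, of lengths $\ell_j\ge1$, such that $W\ge1/4$ outside their union and*
$$\sum_j\ell_j\le4\pi N,\qquad\int_{I_j}U\,d\lambda\le C\ell_j^2.\tag{9}$$

(d) *The function $F=e^{-\mathcal CU}$ is carried by $[0,1]$, and $|F|^2=W$ almost everywhere.*

**Proof.** (a) For real $\lambda$, $e_\lambda$ is a unit vector. The entire extension is $\langle(1+T)^{-1}e_z,e_{\bar z}\rangle$, and $\|e_z\|\,\|e_{\bar z}\|\le e^{|\operatorname{Im}z|}$.

(b) Let $\tau_j,\varphi_j$ be the eigenvalues and orthonormal eigenfunctions of $T$. Then
$$1-W(\lambda)=\sum_j\frac{\tau_j}{1+\tau_j}\,|\langle e_\lambda,\varphi_j\rangle|^2,$$
and Plancherel's theorem gives the first identity. The second integral equals $\varepsilon^2\operatorname{tr}(1+T)^{-1}T$.

(c) By (b), the open set $\{W<1/2\}$ has measure at most $4\pi N$. Let the $I_j$ be those of its components which meet $\{W<1/4\}$. Bernstein's inequality, applied to $W-1/2$, gives $|W'|\le1/2$. Since $W=1/2$ at both ends of $I_j$, we get $\ell_j\ge1$.

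For the second bound in (9) we use the fact that a non-negative superharmonic function $Y$ in the unit disc satisfies

$$\int_{-1/2}^{1/2}Y(x)\,dx\le CY(0).\tag{10}$$

By the Riesz decomposition it is enough to check (10) for positive harmonic functions and for the Green functions $\log|(1-\bar az)/(z-a)|$. Harnack's inequality covers the former, and also the latter when $|a|\ge3/4$. When $|a|<3/4$, the value at $0$ is at least $\log(4/3)$, and the integral is at most $\int_{-1/2}^{1/2}\log(2/|x-a|)\,dx\le C$.

Let $t_j$ be an end-point of $I_j$, and take
$$Y(z)=2\ell_j-\log|W(t_j+2\ell_jz)|.$$
This function is non-negative by (a), and $Y(0)=2\ell_j+\log2\le3\ell_j$. Thus (10) gives $\int_{I_j}2U\le2\ell_j\cdot3C\ell_j$.

(d) By (a) and (b), $U$ is bounded and integrable. So $|F|^2=W$ almost everywhere, and by (8) we have $F=1-\hat b$ with $b$ supported in $[0,\infty)$.

The function $1/F$ is bounded in the half-plane. Hence $1/F=1+\hat g$, with $g\in L^2$ supported in $[0,\infty)$. By the Paley-Wiener theorem, $W=1-\hat w$ with $w\in L^2$ supported in $[-1,1]$.

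On the real line $\overline F=W/F$. Consequently
$$-\overline{b(-u)}=(g-w-w*g)(u),$$
and the right side vanishes for $u<-1$. Therefore $b$ vanishes for $u>1$. □

### 2.4 Almost one-sided filters

The next lemma is the main step of the paper. The parameter $h$ will be comparable to the distance from the point of estimation to the boundary.

**Lemma 3** *For every $0<h\le1$ there is a complex function $\psi\in L^2$, supported in $[-h,2]$, such that*

$$|1-\hat\psi(\lambda)|^2\le W(\lambda)\qquad\text{for all real }\lambda,\tag{11}$$

$$\int|\psi(u)|^2\sqrt{h+|u|}\,du\le CN.\tag{12}$$

**Remark 1** *The choice $1-\hat\psi=F$ already satisfies (11). However, the phase of $F$ oscillates far outside the intervals $I_j$, and this is costly in (12). We damp these oscillations, each cluster on its own scale. Then we cancel the remaining phase by a smoothed conjugate, as in Wiener's [1949] formula for filtering with a lag.*

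**Proof.** *Step 1: a seminorm.* Let $\Delta_tB(\lambda)=B(\lambda+t)-B(\lambda)$, and define

$$\mathcal E(B)^2=\int_{1/4}^{1/h}\|\Delta_tB\|_2^2\;t^{-3/2}\,dt.$$

The seminorm $\mathcal E$ vanishes on constants, and

$$\mathcal E(B)\le4\|B\|_2,\qquad\mathcal E(B_1B_2)\le\mathcal E(B_1)+\mathcal E(B_2)\quad\text{if }|B_1|,|B_2|\le1.\tag{13}$$

If $B=1-\hat b$ with $b\in L^2$, then

$$\|\Delta_tB\|_2^2=2\pi\int|b(u)|^2\,|e^{itu}-1|^2\,du.\tag{14}$$

For $h\le|u|\le2$, the interval $[1/(2|u|),1/|u|]$ lies in $[1/4,1/h]$. The integral of $|e^{itu}-1|^2t^{-3/2}$ over it is a positive constant times $|u|^{1/2}$. Hence, if $b$ is supported in $[-2,2]$,

$$\int|b(u)|^2\sqrt{h+|u|}\,du\le C\sqrt h\,\|1-B\|_2^2+C\,\mathcal E(B)^2.\tag{15}$$

Let $\Phi_h(\lambda)=(1-\cos h\lambda)/(\pi h\lambda^2)$ be the Fejér density. Convolving $B$ with $\Phi_h$ multiplies $b(u)$ by $(1-|u|/h)_+$. It increases neither $\mathcal E$ nor the uniform norm.

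The mean of $|e^{itu}-1|^2$ over $t\in[1/(2h),1/h]$ is at least a positive constant times $\min(1,u^2/h^2)$. Therefore (14) gives, for any $b\in L^2$,

$$\|B-B*\Phi_h\|_2^2\le Ch\int_{1/(2h)}^{1/h}\|\Delta_tB\|_2^2\,dt\le Ch^{-1/2}\,\mathcal E(B)^2.\tag{16}$$

We shall also use the following inequality. If all $|B_j|\le1$, then $|\Delta_t\prod B_j|$ is bounded both by $2$ and by $\sum|\Delta_tB_j|$. Thus

$$\Big\|\Delta_t\prod_jB_j\Big\|_2^2\le2\sum_j\|\Delta_tB_j\|_1.\tag{17}$$

*Step 2: damping.* Let $c_j$ be the centre of $I_j$, $j\ge1$. Put $U_j=U\mathbf 1_{I_j}$ and $U_0=U-\sum_{j\ge1}U_j$. Define

$$a_j=\ell_j\min(\ell_j,h^{-1/2}),\qquad D_j(z)=\Big(\frac{z-c_j}{z-c_j+ia_j}\Big)^2,\qquad D=\prod_{j\ge1}D_j,$$

$$A_0=e^{-\mathcal CU_0},\qquad A_j=D_j\,e^{-\mathcal CU_j}\quad(j\ge1),\qquad A=FD=\prod_{j\ge0}A_j.$$

All these functions are bounded by $1$ in the upper half-plane and are carried by $[0,\infty)$. We claim that

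$$\int_{1/4}^{1/h}\|\Delta_tA_j\|_1\;t^{-3/2}\,dt\le C\ell_j,\qquad j\ge1.\tag{18}$$

To prove this, shift $c_j$ to $0$ and write $\ell=\ell_j$, $a=a_j$. Note that $1\le\ell\le a\le\ell^2$. On the real line,
$$|D_j(\lambda)|=\frac{\lambda^2}{\lambda^2+a^2},\qquad|D_j'(\lambda)|\le\frac{2a}{\lambda^2+a^2},\qquad|1-D_j(\lambda)|\le\frac{2a}{|\lambda|}.$$

If $|\lambda|\ge\ell$, the distance from $\lambda$ to $I_j$ is at least $|\lambda|/2$. By (9), there
$$|\mathcal CU_j(\lambda)|\le\frac{C\ell^2}{|\lambda|},\qquad|(\mathcal CU_j)'(\lambda)|\le\frac{C\ell^2}{\lambda^2}.$$
It follows that

$$|A_j'(\lambda)|\le\frac{C\ell^2}{\lambda^2+a^2}\quad(|\lambda|\ge\ell),\qquad|A_j(\lambda)|\le\frac{\ell^2}{a^2}\quad(|\lambda|\le\ell),\tag{19}$$

and, on the whole line,

$$|1-A_j(\lambda)|\le C\min(1,\ell^2/|\lambda|).\tag{20}$$

By (19), the function $A_j\mathbf 1_{|\lambda|>\ell}$ has total variation at most $C\ell^2/a$, its two jumps included. The function $A_j\mathbf 1_{|\lambda|\le\ell}$ has $L^1$ norm at most $2\ell^3/a^2\le2\ell^2/a$. Hence

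$$\|\Delta_tA_j\|_1\le Ct\,\ell^2/a,\qquad t\ge1/4.\tag{21}$$

If $\ell^2\ge1/h$, then $\ell^2/a=\ell\sqrt h$, and (18) follows by integrating (21).

If $\ell^2<1/h$, then $a=\ell^2$. By (21), the range $t\le\ell^2$ contributes at most $C\ell$ to (18). For $t>\ell^2$ we use (20) when $|\lambda|\le2t$. When $|\lambda|>2t$, (19) gives $|\Delta_tA_j(\lambda)|\le Ct\ell^2/\lambda^2$. Together these yield
$$\|\Delta_tA_j\|_1\le C\ell^2\big(1+\log(t/\ell^2)\big).$$
The integral of this bound against $t^{-3/2}$ over $(\ell^2,\infty)$ is $C\ell$. This proves (18).

*Step 3: adding up the clusters.* Where $W\ge1/4$ we have $U\le1-W\le1$. So $\|U_0\|_2^2\le2\pi N$, and (8) and (13) give $\mathcal E(A_0)^2\le CN$. By (17), (18) and (9),
$$\mathcal E\Big(\prod_{j\ge1}A_j\Big)^2\le C\sum_j\ell_j\le CN.$$
Therefore

$$\mathcal E(A)^2\le CN.\tag{22}$$

Next, $1-|A|^2\le(1-W)+\sum_j(1-|D_j|^2)$, and $\int(1-|D_j|^2)\,d\lambda\le2\pi a_j\le2\pi\ell_jh^{-1/2}$. Thus

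$$\int(1-|A|^2)\,d\lambda\le CNh^{-1/2}.\tag{23}$$

Each $D_j$ has total variation at most $2\pi$, and there are at most $4\pi N$ of them. The first inequality in (16), taken with $h=1$, and (17) now give

$$\|D-D*\Phi_1\|_2^2\le CN.\tag{24}$$

*Step 4: the filter.* Define
$$B=F\cdot(D*\Phi_1)\cdot(\overline A*\Phi_h).$$
The three factors are carried by $[0,1]$, $[0,1]$ and $[-h,0]$ respectively. So $B=1-\hat\psi$, with $\psi\in L^2$ supported in $[-h,2]$.

The last two factors are bounded by $1$. Hence (11) holds almost everywhere, and by continuity it holds everywhere.

Compare $B$ with $B_0=A\cdot(\overline A*\Phi_h)$. By (24), $\|B-B_0\|_2^2\le CN$. By (13) and (22), $\mathcal E(B_0)^2\le CN$. Further,
$$1-B_0=(1-|A|^2)+A\,\overline{(A-A*\Phi_h)},$$
so (23), (16) and (22) give $\|1-B_0\|_2^2\le CNh^{-1/2}$. Using (13) once more, we obtain
$$\mathcal E(B)^2\le CN,\qquad\|1-B\|_2^2\le CNh^{-1/2}.$$
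Now (12) follows from (15). □

## 3 Minimax regression in $\mathcal H(m)$

### 3.1 The statistical setting

In this section $\Omega=[-1,1]$. A *sequential design* in the model (1) chooses each $x_k$ as a measurable function of the earlier observations and of an independent randomization. Fixed and random designs are special cases. For a design and an estimator $\tilde f_n$ put

$$R_n(\tilde f_n)=\sup_{x\in\Omega}\ \sup_{f\in\mathcal H(m)}\mathbf E_f\big(\tilde f_n(x)-f(x)\big)^2.$$

Let $R_n^*$ be the infimum of this risk over all estimators and all sequential designs. The designs in this infimum may depend on $m$, $\sigma$ and $n$. Whenever the model (1) is involved, $\varepsilon=\sigma/\sqrt n$.

### 3.2 The arcsine design

**Theorem 1** *There is an absolute constant $C_0$ such that, for every finite symmetric measure $m$ on $\mathbb R$ and every $\varepsilon>0$,*

$$V(\omega)\le C_0\,\varepsilon^2N(\omega)\le2C_0V_*.\tag{25}$$

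*In particular the arcsine design is universal.*

**Proof.** The second inequality is Lemma 1(b).

An affine change of the variable transforms $H(m)$ isometrically into another space of the same family. So we may prove the first inequality on $[0,4]$. There the arcsine density satisfies
$$\omega'(t)=\frac1{\pi\sqrt{t(4-t)}}\ge\frac1{2\pi\sqrt t}.$$
By symmetry and continuity it is enough to bound $v_\omega(x)$ for $0<x\le2$.

Take $\psi$ from Lemma 3 with $h=x/2$. The function $\psi(t-x)$ is supported in $[0,4]$. Insert the weight $\psi(t-x)/\omega'(t)$ in (6). Since $x+u\le2(h+|u|)$,
$$v_\omega(x)\le\int|1-\hat\psi|^2dm+2\pi\varepsilon^2\int|\psi(u)|^2\sqrt{x+u}\,du\le\int W\,dm+C\varepsilon^2N(\mu_0).$$
By Lemma 2(b), the right side is at most $C\varepsilon^2N(\mu_0)$. Finally $\mu_0\le2\pi\omega$, so that $N(\mu_0)\le2\pi N(\omega)$. □

**Corollary 1** *For any real $\lambda_1,\dots,\lambda_s$, every sum $f(x)=\sum_jc_je^{i\lambda_jx}$ satisfies*
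$$\max_{|x|\le1}|f(x)|^2\le4C_0\,s\int|f|^2d\omega.$$

**Proof.** Apply Lemma 1(c) to the set $\{\pm\lambda_j\}$. □

**Remark 2** *When the frequencies merge at $0$, these sums become the polynomials of degree less than $s$. For them the best factor is $2s-1$, which is the bound for Chebyshev polynomials used by Artiles Martínez and Levit. Thus no configuration of real frequencies is worse than the polynomial one by more than a constant.*

The theorem also settles the $D$-criterion. Under the Gaussian prior with covariance $r$, the Shannon information given by a design is $\mathcal I(\mu)=\frac12\log\det(1+S_\mu)$. Multiplying $\mu$ by $t$ amounts to multiplying the sample size by $t$.

**Corollary 2** *For all $m$ and $\varepsilon$, and every design $\mu$ on $[-1,1]$,*
$$\mathcal I(e^{C_0}\omega)\ge\mathcal I(\mu).$$

**Proof.** The inequality $\log\det(1+S)\le\operatorname{tr}S$ and (25) give
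$$2\mathcal I(\mu)\le2\mathcal I(\omega+\mu)\le2\mathcal I(\omega)+\varepsilon^{-2}\int v_\omega\,d\mu\le2\mathcal I(\omega)+C_0N(\omega).$$
On the other hand,
$$2\mathcal I(e^{C_0}\omega)-2\mathcal I(\omega)=\int_0^{C_0}N(e^\theta\omega)\,d\theta\ge C_0N(\omega).\qquad\square$$

### 3.3 Estimation from $n$ observations

Let $J$ be the least non-negative integer with $M^2\le2^J\sigma^2$. Put
$$\delta_n^2=m\{|\lambda|>n/4\}+2^{-n}M^2,\qquad C_1=144\,C_0.$$

**Theorem 2** *For all $m$, $\sigma>0$ and $n$ we have $R_n^*\ge V_*/8$. Moreover:*

(a) *Let the $x_k$ be independent with distribution $\omega$. If $n\ge2J$ and $C_1JR_n^*\le\sigma^2$, then there is a linear estimator with*
$$R_n(\hat f_n)\le C_1R_n^*.$$
*The two conditions hold for every $n$ when $M\le\sigma$. For any fixed $m$ and $\sigma$ they hold for all large $n$.*

(b) *For the Chebyshev knots (2) there is a linear estimator with*
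$$R_n(\hat f_n)\le C_1\big(1+n\delta_n^2/\sigma^2\big)R_n^*.$$
*The factor in parentheses tends to $1$ if $m\{|\lambda|>t\}=o(1/t)$.*

**Proof: the lower bound.** Fix a sequential design, and let
$$\mu=\mathbf E_0\,\frac1n\sum_{k=1}^n\delta_{x_k}$$
be its mean empirical measure under $f\equiv0$. By (3), there are $x\in\Omega$ and $f\in\mathcal H(m)$ with $f(x)^2=V(\mu)$ and $\int f^2d\mu\le\varepsilon^2$.

The Kullback divergence of $\mathbf P_0$ from $\mathbf P_f$ is
$$\frac1{2\sigma^2}\,\mathbf E_0\sum_kf(x_k)^2\le\frac12.$$
By Pinsker's inequality, $\int\min(d\mathbf P_0,d\mathbf P_f)\ge1/2$. Since $z^2+(z-f(x))^2\ge f(x)^2/2$ for all $z$, the risks at $0$ and at $f$ add up to at least $V(\mu)/4$. Hence

$$R_n(\tilde f_n)\ge V(\mu)/8\ge V_*/8.\tag{26}$$

Together with Theorem 1 this gives

$$V:=V(\omega)\le16\,C_0R_n^*.\tag{27}$$

**Proof of (a).** We correct the estimate in stages, a device familiar from Monte Carlo approximation (cf. Krieg [2019]). Split the sample into groups $G_0,G_1,\dots$ of sizes $n_0,n_1,\dots$. Let $\psi_x$ be the weights of Lemma 1(a) for $\mu=\omega$. Set $f_0=0$ and

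$$f_{j+1}(x)=\int\psi_xf_j\,d\omega+\frac1{n_j}\sum_{k\in G_j}\psi_x(x_k)\big(y_k-f_j(x_k)\big).$$

Given the earlier groups, $f_{j+1}(x)$ has mean $\int\psi_xf\,d\omega$, which is within $\sqrt V$ of $f(x)$. Its conditional variance is at most
$$\frac1{n_j}\int\psi_x^2\,\big(\sigma^2+(f-f_j)^2\big)\,d\omega.$$
By Lemma 1(a), $\int\psi_x^2\,d\omega\le nV/\sigma^2$. So the numbers $e_j=\sup_x\mathbf E_f(f_j(x)-f(x))^2$ satisfy

$$e_0\le M^2,\qquad e_{j+1}\le V+\frac n{n_j}\,V\Big(1+\frac{e_j}{\sigma^2}\Big).\tag{28}$$

If $J\ge1$, give each of the first $J$ groups the size $\lfloor n/(2J)\rfloor\ge n/(4J)$. In all cases, let $G_J$ contain the remaining observations, so that $n_J\ge n/2$.

By (27) and the hypothesis, $8JV\le\sigma^2$. Thus $e_{j+1}\le\sigma^2+e_j/2$ for $j<J$, and
$$e_J\le2\sigma^2+2^{-J}M^2\le3\sigma^2.$$
One more use of (28) gives $e_{J+1}\le9V\le C_1R_n^*$. We take $\hat f_n=f_{J+1}$.

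It remains to see that $R_n^*\to0$. With a single group, (28) gives $R_n^*\le(2+M^2/\sigma^2)V$. Let $\tau_j$ be the eigenvalues of the kernel $r$ in $L^2(\omega)$; they are summable. By (25) and dominated convergence,
$$V\le C_0\sum_j\frac{\varepsilon^2\tau_j}{\varepsilon^2+\tau_j}\to0.$$

**Proof of (b).** Let $\omega_n$ be the empirical measure of the knots, and let $\psi_x$ now be the weights for $\mu=\omega_n$. By Lemma 1(a), the estimator
$$\hat f_n(x)=\frac1n\sum_k\psi_x(x_k)\,y_k$$
has risk at most $V(\omega_n)$.

Let $f\in\mathcal H(m)$. In its representation, replace $e^{i\lambda x}$ by its Taylor polynomial of degree $n-1$ when $|\lambda|\le n/4$, and by $0$ otherwise. Since $((n/4)^n/n!)^2\le2^{-n}$, we obtain a polynomial $p$ of degree less than $n$ with $|f-p|\le\delta_n$ on $[-1,1]$.

The Gauss-Chebyshev formula gives $\int p^2d\omega=\int p^2d\omega_n$. Hence $\int f^2d\omega_n\le\varepsilon^2$ implies $\int f^2d\omega\le(\varepsilon+2\delta_n)^2$. By (3),
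$$V(\omega_n)\le\big(1+(1+2\delta_n/\varepsilon)^2\big)V\le(3+8\delta_n^2/\varepsilon^2)\,V.$$
Now apply (27). □

**Remark 3** *Some condition on $m$ is needed for any fixed knots. By Dirichlet's approximation theorem, there is $\lambda>\pi$ with $|\sin\lambda x_k|\le n^{-1/2}$ for all $k$. Let $m$ have mass $\sigma^2/2$ at each of $\pm\lambda$. The function $2^{-1/2}\sigma\sin\lambda x$ and (26) show that the risk on these knots is at least $\sigma^2/16$. Yet $V_*\le2\sigma^2/n$, so independent arcsine points give a risk of order $\sigma^2/n$.*

### 3.4 Estimation in other designs

For a design $\mu$, let $c(\mu)$ be the largest $c\ge0$ such that $\mu\ge c\,\omega$.

**Theorem 3** *Every design on $[-1,1]$ satisfies*
$$\frac1{c(\mu)}\le K(\mu)\le\frac{2C_0}{c(\mu)}.$$
*Thus $\mu$ is universal if and only if $c(\mu)>0$.*

**Proof: the upper bound.** If $\mu\ge c\,\omega$ with $c>0$, then $c\le1$, and (3) gives $v_\mu\le v_\omega/c$. Apply Theorem 1.

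**Proof of the lower bound.** Suppose $K=K(\mu)<\infty$. For $0\le j<s$, the function
$$(\delta^{-1}\sin\delta x)^j(\cos\delta x)^{s-1-j}$$
tends to $x^j$ as $\delta\to0$, uniformly on $[-1,1]$. Its frequencies lie in the set $\delta\{1-s,3-s,\dots,s-1\}$, which has $s$ points. Hence (7) holds for all polynomials of degree less than $s$.

We use the standard test polynomials from the theory of Christoffel functions (cf. Máté, Nevai and Totik [1991]). Let $\nu$ be the image of $\mu$ under $\theta=\arccos x$. With $\mathcal D_s(\theta)=\sum_{|j|<s}e^{ij\theta}$, put
$$p(\cos\theta)=\mathcal D_s(\theta-\theta_0)+\mathcal D_s(\theta+\theta_0).$$
For $\theta_0$ in a compact subset of $(0,\pi)$, the second term is uniformly bounded on $[0,\pi]$. So $p(\cos\theta_0)=2s+O(1)$, and (7) gives, uniformly in such $\theta_0$,
$$\int\frac{\mathcal D_s^2(\theta-\theta_0)}{2\pi(2s-1)}\,\nu(d\theta)\ge\frac{1-o(1)}{\pi K},\qquad s\to\infty.$$
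The left side is a Fejér mean of $\nu$, and these means converge weakly to $\nu$. Therefore $\nu\ge d\theta/(\pi K)$ on $(0,\pi)$. This says that $\mu\ge\omega/K$. □

In particular, no design with a bounded density is universal. Adding atoms at the end-points does not repair it.

**Remark 4** *The number $K(\mu)$ has a direct meaning in the model (1), on any $\Omega$. Let $M\le\sigma$, and let the $x_k$ be independent with distribution $\mu$. By the arguments for (26) and (28), with a single group, the minimax risk lies between $V(\mu)/8$ and $3V(\mu)$. Likewise $V_*/8\le R_n^*\le3V_*$. The ratio $V(\mu)/V_*$ does not change when $m$ and $\varepsilon^2$ are multiplied by the same number. Hence the supremum of the ratio of the two risks, over all $n$ and all classes with $M\le\sigma$, is within a factor $24$ of $K(\mu)$.*

## 4 The limits of universality

### 4.1 Several variables

**Theorem 4** *Let $d\ge2$. Let $\Omega\subset\mathbb R^d$ be compact, with non-empty interior $\Omega^\circ$ and with boundary of Lebesgue measure zero. Then no design on $\Omega$ is universal.*

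The proof plays two families of classes against each other. For lattices of high frequencies, mass placed on the boundary is useless. For frequencies on a small circle, it is indispensable.

**Proof.** Suppose $K=K(\mu)<\infty$.

*Step 1: the boundary can be discarded.* Let $f$ be a sum with $s$ frequencies as in Lemma 1(c), and let $x^0\in\Omega^\circ$. We claim that

$$|f(x^0)|^2\le Ks\int_{\Omega^\circ}|f|^2d\mu.\tag{29}$$

Take $L$ so large that the closed ball of radius $\pi\sqrt d/L$ about $x^0$ lies in $\Omega$. Let $b_L$ be the minimum of $|f|^2$ on this ball. For every $\theta$ in the torus $(\mathbb R/2\pi\mathbb Z)^d$, the ball contains a point with $Lx\equiv\theta$.

Put $Q(x)=\prod_{l=1}^d\mathcal D_q(Lx_l-\theta_l)$. The frequencies of $fQ$ lie in a symmetric set of at most $s(2q-1)^d$ points. Also $Q=(2q-1)^d$ where $Lx\equiv\theta$. So (7) gives
$$\int|f|^2\,\frac{Q^2}{(2\pi)^d(2q-1)^d}\,d\mu\ge\frac{b_L}{(2\pi)^dKs}.$$

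Let $\nu$ be the image of $|f|^2\mu$ on the torus under $x\mapsto Lx$. The left side above is a Fejér mean of $\nu$ at $\theta$. Letting $q\to\infty$, we find that $\nu$ dominates the uniform measure of total mass $b_L/(Ks)$.

The image of $\partial\Omega$ has Lebesgue measure zero. Hence $\int_{\Omega^\circ}|f|^2d\mu\ge b_L/(Ks)$. Letting $L\to\infty$ proves (29).

*Step 2: complex polynomials.* Put $z=x_1+ix_2$. Fix $q\ge1$, and let $s=2q+2$ and $\phi_l=2\pi l/s$. For $0\le j\le q$, expansion of the exponential gives
$$\frac1s\sum_{l=1}^se^{ij\phi_l}\exp\big(i\delta(x_1\cos\phi_l+x_2\sin\phi_l)\big)=\sum_{\substack{a,b\ge0\\a-b\equiv j\ (\mathrm{mod}\ s)}}\Big(\frac{i\delta}2\Big)^{a+b}\frac{z^a\bar z^b}{a!\,b!}.$$
The right side equals $(i\delta/2)^jz^j/j!+O(\delta^{j+1})$. So every polynomial $p(z)$ of degree at most $q$ is a uniform limit on $\Omega$ of sums with a symmetric set of $s\le4q$ frequencies.

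Let $O\subset\mathbb C$ and $\rho$ be the images of $\Omega^\circ$ and of $\mu|_{\Omega^\circ}$ under $x\mapsto z$. The set $O$ is open, and (29) gives

$$\sup_O|p|^2\le4Kq\int_O|p|^2d\rho,\qquad\deg p\le q.\tag{30}$$

*Step 3: counting dimensions.* Choose a compact set $Z\subset O$ with $\rho(O\setminus Z)\le1/(16K)$. Cover $Z$ by finitely many discs whose concentric doubles lie in $O$.

Let $\mathcal P$ be the space of polynomials of degree at most $q$ which vanish to order $\lceil\log_2q\rceil$ at all the centres. Then $\dim\mathcal P\ge q-O(\log q)$. By the Schwarz lemma,
$$\sup_Z|p|\le q^{-1}\sup_O|p|,\qquad p\in\mathcal P.$$

By (30), the norm of $L^2(\rho)$ is non-degenerate on $\mathcal P$. Let $p_j$ be an orthonormal basis. The sum $\sum_j|p_j(z)|^2$ is the maximum of $|p(z)|^2$ over the unit sphere of $\mathcal P$. It is therefore at most $4Kq$ on $O$, and at most $4K/q$ on $Z$. Integration gives
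$$\dim\mathcal P\le\frac q4+\frac{4K}q,$$
which is impossible for large $q$. □

For product kernels, which are common in computer experiments, Theorem 1 survives.

**Theorem 5** *Let $\Omega=[-1,1]^d$ and $m=m_1\otimes\dots\otimes m_d$, with arbitrary finite symmetric factors. Then, for every $\varepsilon>0$,*
$$V(\omega^{\otimes d})\le2C_0^d\,V_*.$$

**Proof.** Let a design $\mu$ have support $\Omega$. Let $\tau_j>0$ and $\varphi_j$ be the eigenvalues and continuous orthonormal eigenfunctions of the kernel $r$ in $L^2(\mu)$. With $\chi(t)=t/(\varepsilon^2+t)$, Mercer's theorem gives
$$v_\mu(x)=\varepsilon^2\sum_j\chi(\tau_j)\varphi_j(x)^2,\qquad N(\mu)=\sum_j\chi(\tau_j).$$

For the eigenvalues and eigenfunctions of one factor $m_l$, the first inequality in (25), applied to $\theta m_l$, reads
$$\sum_j\chi(\theta\tau_j)\varphi_j(x)^2\le C_0\sum_j\chi(\theta\tau_j),\qquad\theta>0.$$
The eigenvalues and eigenfunctions of the product kernel are products. Apply the last inequality in each coordinate in turn, with $\theta$ equal to the product of the eigenvalues in the other coordinates. This gives $V(\omega^{\otimes d})\le C_0^d\varepsilon^2N(\omega^{\otimes d})$. Now use Lemma 1(b). □

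### 4.2 Classes without Hilbert structure

We return to $\Omega=[-1,1]$. For a convex symmetric class $\mathcal F$ of continuous functions put

$$V^{\mathcal F}(\mu)=\sup\Big\{\max_\Omega f^2:\ f\in\mathcal F,\ \int f^2d\mu\le\varepsilon^2\Big\}.$$

Up to absolute factors, this is the largest point-wise minimax risk in the white noise model with design $\mu$ (cf. Donoho [1994]). For $\mathcal F=\mathcal H(m)$ it lies between $V(\mu)$ and $2V(\mu)$.

**Theorem 6** *Let $\mu$ be any design on $[-1,1]$, and let $K>0$. There exist a uniformly bounded, convex, symmetric, translation invariant class $\mathcal F\subset C(\mathbb R)$, a number $\varepsilon>0$ and a design $\mu'$ such that*
$$V^{\mathcal F}(\mu)>K\,V^{\mathcal F}(\mu').$$

**Proof.** The class will be generated by a narrow peak together with a faint signal which reveals the position of the peak. The signal falls inside the interval unless the peak is near one particular point.

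By Lebesgue's differentiation theorem there is $x_0\in(-1,1)$ with $\mu[x_0-\eta,x_0+\eta]\le2\eta$ for all small $\eta$. Fix $\delta>0$ with $[x_0-2\delta,x_0+2\delta]\subset\Omega$. Below $\eta\to0$ with $\delta$ fixed, and every $o(1)$ is uniform in the other variables.

*The class.* Let
$$\Theta(t)=(1-|t|/\eta)_+=\int\cos(\lambda t)\,\Phi_\eta(\lambda)\,d\lambda.$$
Draw $q=\lceil\log^2\eta\rceil$ independent frequencies $\lambda_j$ with density $\Phi_\eta$, and put $P(t)=q^{-1}\sum_j\cos\lambda_jt$.

We have $\Phi_\eta(\lambda)\le\min(\eta,1/(\eta\lambda^2))$. So, with probability tending to one,

$$\eta^{-1/2}\le|\lambda_j|\le\eta^{-2},\qquad|\lambda_j\pm\lambda_l|\ge\eta^{-1/2}\quad(j\ne l).\tag{31}$$

By Hoeffding's inequality, $|P(t)-\Theta(t)|>q^{-1/8}$ has probability at most $2\exp(-q^{3/4}/2)$ for each $t$. Apply this on a grid of mesh $\eta^3$. We can then fix frequencies which satisfy (31) and $\max_{|t|\le7}|P-\Theta|=o(1)$.

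Let $G(t)=\big(\min(|t|-1,\,4-|t|,\,1)\big)_+$, and define
$$g(t)=\Theta(t-x_0)+G(t)P(t-x_0).$$
The second term vanishes on $\Omega$ and is $o(1)$ on $\mathbb R$. Let $\mathcal F$ consist of the finite sums $\sum a_lg(\cdot-u_l)$ with $\sum|a_l|\le1$, and take $\varepsilon^2=2\eta$. Since $g(x_0)=1$ and $\int g^2d\mu\le\varepsilon^2$, we have $V^{\mathcal F}(\mu)\ge1$.

Let $\mu'$ be the average of the uniform distributions on $\Omega$ and on $[x_0-2\delta,x_0+2\delta]$. Consider $x\in\Omega$ and $f\in\mathcal F$ with $\int f^2d\mu'\le2\eta$.

*Case $|x-x_0|\le\delta$.* The interval $[x,x+\delta^{1/3}\eta]$ has $\mu'$-measure at least $\eta\delta^{-2/3}/8$. So it contains a point where $|f|\le4\delta^{1/3}$. The function $f$ differs by $o(1)$ from a function with Lipschitz constant $1/\eta$. Hence
$$|f(x)|\le5\delta^{1/3}+o(1).$$

*Case $|x-x_0|>\delta$.* Put $u_0=x-x_0$ and $\Gamma(u)=\int_{-1}^1G(t-u)\,dt$. The function $\Gamma$ is Lipschitz and vanishes for $|u|\ge5$. Since $\delta<|u_0|<2$, we have $\Gamma(u_0)\ge\delta^2/2$. Define
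$$\psi(t)=\frac2{\Gamma(u_0)}\sum_j\cos\lambda_j(t-x).$$

In the integral $\int_{-1}^1g(t-u)\psi(t)\,dt$, the peak contributes $O(q\eta)$. In the remaining part, expand the products of cosines. By (31) and integration by parts, the oscillating terms contribute $O(q\sqrt\eta)$ in total. Thus, uniformly in $u\in\mathbb R$,
$$\int_{-1}^1g(t-u)\psi(t)\,dt=\frac{\Gamma(u)}{\Gamma(u_0)}P(u_0-u)+o(1)=\Theta(u_0-u)+o(1)=g(x-u)+o(1).$$
Consequently $f(x)=\int_{-1}^1f\psi\,dt+o(1)$. Since $\int_{-1}^1f^2dt\le8\eta$ and $|\psi|\le4q/\delta^2$, it follows that $f(x)=o(1)$.

The two cases give $V^{\mathcal F}(\mu')\le25\,\delta^{2/3}+o(1)$. It remains to choose $\delta$ small, and then $\eta$ small. □

## References

Artiles Martínez, L.M. & Levit, B.Y. [2002] "Adaptive minimax regression on the interval," preprint.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. & Zandieh, A. [2019] "A universal sampling method for reconstructing signals with simple Fourier transforms," *Proc. 51st ACM Symposium on Theory of Computing*; arXiv:1812.08723.

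Borwein, P. & Erdélyi, T. [2006] "Nikolskii-type inequalities for shift invariant function spaces," *Proc. Amer. Math. Soc.* **134**, 3243–3246.

Chen, X. & Price, E. [2019] "Active regression via linear-sample sparsification," *Proc. 32nd Conference on Learning Theory*; arXiv:1711.10051.

Dette, H. & Pepelyshev, A. [2010] "Generalized Latin hypercube design for computer experiments," *Technometrics* **52**, 421–429.

Donoho, D.L. [1994] "Statistical estimation and optimal recovery," *Ann. Statist.* **22**, 238–270.

Erdélyi, T. [2017] "Inequalities for exponential sums," *Sb. Math.* **208**, 433–464; arXiv:1602.02315.

Garnett, J.B. [1981] *Bounded Analytic Functions* (Academic Press, New York).

Ibragimov, I.A. & Has'minskii, R.Z. [1982] "Bounds for the risks of non-parametric regression estimates," *Theory Probab. Appl.* **27**, 84–99.

Kiefer, J. & Studden, W.J. [1976] "Optimal designs for large degree polynomial regression," *Ann. Statist.* **4**, 1113–1123.

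Kiefer, J. & Wolfowitz, J. [1960] "The equivalence of two extremum problems," *Canad. J. Math.* **12**, 363–366.

Kós, G. [2008] "Two Turán type inequalities," *Acta Math. Hungar.* **119**, 219–226.

Krieg, D. [2019] "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.* **49**, 385–403.

Lepski, O.V. & Levit, B.Y. [1998] "Adaptive minimax estimation of infinitely differentiable functions," *Math. Meth. Statist.* **7**, 123–156.

Máté, A., Nevai, P. & Totik, V. [1991] "Szegő's extremum problem on the unit circle," *Ann. of Math.* **134**, 433–453.

Ostrovskii, D.M. [2024] "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383 (version of June 2026).

Pauwels, E., Bach, F. & Vert, J.-P. [2018] "Relating leverage scores and density using regularized Christoffel functions," arXiv:1805.07943.

Wiener, N. [1949] *Extrapolation, Interpolation, and Smoothing of Stationary Time Series* (Wiley, New York).

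Zhang, R. [2026] "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501.
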